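# Downsampling General Graphs with the Optimal Distortion Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling an image with windows of side $k$ divides all distances by about $k$. On a graph, contracting clusters of radius $k$ divides distances by at most $O(k)$, but some distances may not shrink at all. How evenly a general graph can be downsampled has remained open.

We settle this question up to lower-order factors. Fix $\delta>0$. For every unweighted $n$-node graph and all integers $k\ge r\ge1$, we construct a partition into connected clusters of radius at most $k$ in which any two nodes within distance $r$ are
$$O\big((\log n)^{\delta}\,(1+\sqrt{r\log n/k}\,)\big)$$
hops apart after contraction. For every integer ratio $k/r$, this is optimal in the worst case up to a factor $O((\log n)^\delta\sqrt{\log\log n})$, even if clusters may be disconnected. It follows that every connected graph has, at every scale, a clustering of distortion $O((\log n)^{1/3+\delta})$ in the sense of Chang, Dani, and Hayes. The previous bound was $O(\log n)$. Those authors asked for the right exponent in $[1/3,1]$, and the answer is $1/3$.

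## 1 Introduction

A downsampled image is a scaled copy of the original: one coarse step covers the same number of pixels everywhere. This is why a pooling layer enlarges all receptive fields by the same factor, and why coarse distances estimate the original ones.

Bacciu, Conte, and Landolfi (2023) carry this operation over to graphs. They take a maximal $k$-independent set ($k$-MIS) as centroids and assign each node to a centroid within $k$ hops. The contracted graph $H$ satisfies
$$d_H(u,v)\le d_G(u,v)\le(2k+1)\,d_H(u,v)+2k. \tag{1}$$
The first inequality promises no shrinkage, and it can be tight. Take a path with $k$ edges, hang another such path from each of its nodes, and choose the tips as centroids. The ends of the first path are still $k$ hops apart in $H$.

The missing guarantee is that *every* pair of nearby nodes becomes close in $H$. The same question arises in distributed computing. Chang, Dani, Hayes, and Pettie (2020) showed that the clustering of Miller, Peng, and Xu (2013) rescales distances with distortion $O(\log n)$, and asked whether this is optimal. Chang, Dani, and Hayes (2024) proved a lower bound of $\Omega(\log^{1/3}n)$ and left the right exponent open.

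Our results, all for unweighted graphs and any fixed $\delta>0$, are as follows.

- We bound the number of coarse hops between nodes at distance $r$, for every cluster radius $k\ge r$. The clusters are connected and the bound holds for all such pairs at once (Theorem 1).
- We give a nearly matching lower bound for every integer ratio $k/r$. It also covers disconnected clusters, which $k$-MIS pooling allows (Theorem 2).
- We deduce that the optimal distortion exponent is $1/3$ (Corollary 1).
- We show that any prescribed $k$-MIS can be kept as the centroid set while distances of at least $k$ shrink by $\Omega(k/(\log n)^{1/2+\delta})$. Here clusters may be disconnected and have radius $(1+\varepsilon)k$, for fixed $\varepsilon>0$ (Corollary 2).

## 2 Notation and Definitions

Graphs are finite, undirected and unweighted. The graph $G=(V,E)$ has $n\ge3$ nodes, $d_G$ is its shortest-path distance, and $\log$ is the natural logarithm. A path may consist of one node. A *$k$-MIS* is a maximal set of nodes with pairwise distances greater than $k$.

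A *$k$-reduction* of $G$ is a partition of $V$ into clusters, each containing a *centroid* that reaches every node of the cluster in at most $k$ hops inside the cluster. In a *weak $k$-reduction* these hops may leave the cluster. Contracting the clusters gives the reduced graph $H$, and $d_H(u,v)$ denotes the distance between the clusters of $u$ and $v$. Both kinds of reduction satisfy (1).

**Definition 1** (Chang, Dani, and Hayes 2024). A partition of a connected graph has *distortion at most $C$ at scale $R\ge1$* if each cluster induces a connected subgraph of diameter at most $CR$, and
$$\frac1C\le\frac{1+d_G(u,v)/R}{1+d_H(u,v)}\le C\qquad\text{for all }u,v\in V.$$

## 3 Graph Coarsening with Protected Links

We build a spanning forest and cut it every $k+1$ levels. Travel inside the forest is then fast. Accordingly, given a forest $\Phi$, the *cost* of a walk charges $1/k$ for each edge of $\Phi$ and $1$ for each other edge. The numbers $n$ and $k$ are fixed throughout.

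Growing trees from random head starts cuts a typical short path rarely, but some unlucky paths are cut often. We therefore protect only one path, called a *link*, between two trees that come close. Other paths between these trees are rerouted through the link. If few trees meet near any node, then links are locally few and can all be protected.

Protecting links perturbs the growth, and accumulated perturbations could bring many trees together. To prevent this, we redraw the head starts at several time scales.

**Expansions.** The following problem describes one round of growth.

**Definition 2.** Let $\Pi=(L,\lambda,\gamma,g,\rho;a,b)$, where $L,\lambda,\rho$ are positive integers. An *instance* consists of a graph $F$ with at most $n$ nodes, a set $P$ of nodes called *sources*, and a list of paths with at most $\lambda$ edges called *segments*. Every ball of radius $\rho L$ in $F$ must contain at most $e^g$ sources and meet at most $e^g$ segments, counted with multiplicity.

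The *height* of a node $x$ is $1+d_F(P,x)$. An *expansion* is a forest $\Phi\subseteq F$, with each tree rooted at a source, that has two properties.

- **(E1)** $\Phi$ contains every node of height at most $L$. Each path from a node to its root has at most $(1+\gamma)L$ nodes.
- **(E2)** Each segment $Q$ that meets $\Phi$ has a list of at most $b$ *remainders*, which are paths of $F-V(\Phi)$ with at most $\lambda$ edges, such that:
  1. the ends of $Q$ are joined by a walk of cost at most $a$, if one may jump for free between the two ends of any remainder;
  2. every node of a remainder is within distance $L/2$ of $\Phi$, and within distance $9L$ of every node of $Q$;
  3. the list is empty if all nodes of $Q$ have height at most $L$.

We call $\Pi$ *feasible* if every instance has an expansion. We call it *strongly feasible* if this remains true without the bound on segments per ball.

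**Coarsening algorithm.** Suppose $\Pi=(L,\lambda,1/K,g,\rho;a,b)$ is feasible. We use it to grow deeper trees from a denser source set $P$ in a graph $F$. The procedure has integer parameters $D,J,K$ and a constant $c$, subject to the conditions of Lemma 2 below. Put
$$\ell=L-\lambda,\qquad \ell^+=(1+3/K)\ell,\qquad \lambda'=\lfloor L/K\rfloor,\qquad \mu_i=\tfrac g3(J/c)^i,\qquad \theta_i=\mu_i/J .$$

Each source $A\in P$ owns a tree, initially empty. A node is *free* until some tree *claims* it. A free node is a *gate* of $A$ if it is $A$ itself or is adjacent to the tree of $A$.

For a free node $x$, let $d(A,x)$ be the least number of **nodes** on a free path from a gate of $A$ to $x$, or $\infty$ if there is none. Let $d(S,x)=\min_{A\in S}d(A,x)$. These quantities change as the trees grow.

We keep a list of *pending* segments, initially empty, and run $\mathrm{Grow}(D,P)$.

> **Algorithm 1:** $\mathrm{Grow}(i,S)$, a call of *level* $i$.
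> 1. If $i=0$, run $\mathrm{Step}(S)$ and return.
> 2. For each $A\in S$, draw an independent *head start* $\xi_A\in\{0,\dots,J\}$ with $\Pr[\xi_A\ge j]=e^{-\theta_ij}$ for $0\le j\le J$.
> 3. For $j=J,J-1,\dots,-K+1$, run the *child* $\mathrm{Grow}(i-1,\{A\in S:\xi_A\ge j\})$.

We number the steps in time order. At step $t$, we write $S_t$ for the set of *active* sources and $F_t$ for the subgraph induced by the nodes free at its start.

> **Algorithm 2:** $\mathrm{Step}(S)$ at time $t$. All distances refer to the start of the step.
> 1. For each pair of distinct $A,B\in S$, choose a free path with at most $2\ell^++\lambda'$ nodes from a gate of $A$ to a gate of $B$, if one exists. This is a *link*. Split it into consecutive node-disjoint segments of $\lambda+1$ nodes, the last possibly shorter, and make them pending.
> 2. For each pending segment, take its node $z$ minimizing $d(S,z)$. If $d(S,z)\le\ell$, select a gate realizing $d(S,z)$. Let $P_t$ be the set of selected gates, and let $d^*(x)=1+d_{F_t}(P_t,x)$.
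> 3. Let $Z=\{x: d(S,x)\le\ell,\ d^*(x)>d(S,x)+\lambda\}$. Build a forest on $Z$ by giving each $x$ with $d(S,x)>1$ a free neighbor $y$ with $d(S,y)=d(S,x)-1$ as parent.
> 4. Take a $\Pi$-expansion $\Phi_t$ for the graph $F_t-Z$, the sources $P_t$, and the pending segments. Replace each segment that meets $\Phi_t$ by its remainders.
> 5. Each tree from lines 3 and 4 is rooted at a gate of some $A\in S$. Attach it to the tree of one such $A$. If the gate is $A$ itself, it becomes the tree of $A$.

All choices follow fixed rules that depend only on the past. If the input of line 4 violates the ball condition, the step *fails*. That step and all later ones then use only lines 3 and 5, with $Z=\{x:d(S,x)\le\ell\}$. We will show that failure is unlikely.

## 4 Theoretical Analysis and Results

All proofs are in the Supplementary Material.

**Amplifying expansions.** The starting point is a local form of clustering by exponential shifts.

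**Lemma 1.** *Let $g\ge2$ and $K,\lambda\ge1$ be integers, and let $L=3gK\lambda$. Then $\big(L,\lambda,1/K,g,5;\ 16g(2+4L/k),\ 16g+1\big)$ is feasible.*

Algorithms 1 and 2 turn one feasible tuple into another.

**Lemma 2.** *For all positive integers $D,\rho$ there are integers $c,\rho',n_0$ such that the following holds for $n\ge n_0$. Let $(L,\lambda,1/K,g,\rho;a,b)$ be feasible, where $J,K$ are integers and*
$$J\ge c,\qquad 4DJ\le K\le L/\lambda\le\log n,\qquad a\ge1,\qquad 1\le b\le\log n,\qquad g\ge(\log\log n)^2 .$$
*Then $(L',\lambda',\gamma',g',\rho';a',b')$ is strongly feasible, where*
$$L'=(K-1)K^{D-1}(L-\lambda),\qquad \lambda'=\lfloor L/K\rfloor,\qquad \gamma'=4DJ/K,\qquad g'=\tfrac g3(J/c)^D,$$
$$a'=c\Big(\frac{L'}k+\frac L\lambda\,a\,b^{D+1}\Big),\qquad b'=c\,b\,\frac{L}{K\lambda}.$$

The depth $L'$ of the new trees enters $a'$ only additively, because a rerouted path travels through a bounded number of them. We apply the lemma twice. The first application handles about $e^h$ sources per ball, with $L/\lambda\approx h$. The second lets every node be a source, with trees of depth about $r\log n/h$. The resulting cost is about $h+r\log n/(hk)$, and we choose $h$ to balance the two terms.

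**Distances in the reduced graph.**

**Theorem 1.** *For every $\delta>0$ there is $c_\delta$ such that, for every $n$-node graph $G$ and all integers $k\ge r\ge1$, some $k$-reduction of $G$ satisfies*
$$d_H(u,v)\le c_\delta(\log n)^\delta\Big(1+\sqrt{\frac{r\log n}{k}}\Big)\qquad\text{whenever } d_G(u,v)\le r .$$

The reduction depends on $r$ as well as $k$. For $k=r$ the bound is $O((\log n)^{1/2+\delta})$. For $k\ge r\log n$ it is $O((\log n)^\delta)$. An intermediate ratio gives the distortion exponent.

**Corollary 1.** *For every fixed $\delta>0$, every connected $n$-node graph has, at every scale $R\ge1$, a partition of distortion $O((\log n)^{1/3+\delta})$.*

Chang, Dani, and Hayes (2024, Theorem 1.6) exhibit graphs and scales at which every partition has distortion $\Omega(\log^{1/3}n)$. So the exponent $1/3$ is optimal.

**Prescribed centroids.** In $k$-MIS pooling, a ranking steers the centroids towards important nodes. That selection can be kept, together with its weight guarantees, by changing only the assignment of nodes to centroids.

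**Corollary 2.** *Fix $\delta>0$ and $0<\varepsilon\le1/2$. Let $S$ be any $k$-MIS of a connected $n$-node graph, with $k\ge1$. There is a weak $\lfloor(1+\varepsilon)k\rfloor$-reduction with centroid set $S$ such that, for all $u,v$,*
$$d_H(u,v)=O\big((\log n)^{1/2+\delta}\,\lceil d_G(u,v)/k\rceil\big).$$

**Optimality.** The whole trade-off in Theorem 1 is nearly tight.

**Theorem 2.** *There are $c_*>0$ and an infinite family of cubic graphs with the following property. For every $n$-node member and every integer $\sigma\ge1$, there is $r\ge1$ such that every weak $\sigma r$-reduction has nodes $u,v$ with $d_G(u,v)\le r$ and*
$$1+d_H(u,v)\ge c_*\sqrt{\frac{\log n}{\sigma\log\log n}} .$$

## 5 Related Works

**Maximal $k$-Independent Sets.** Bell, Dalton, and Olson (2012) aggregate around a $k$-MIS for algebraic multigrid. Bacciu, Conte, and Landolfi (2023) add node rankings and prove (1). Chang, Dani, and Hayes (2024) obtain constant distortion from Voronoi cells of such sets when the relevant graph power has bounded independence. For general graphs, the best earlier bound we know is the $O(\log n)$ of Chang, Dani, Hayes, and Pettie (2020).

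**Scattering and Shortcut Partitions.** Filtser (2020) bounds the number of clusters that a short path meets. In general graphs he obtains $O(\log n)$ clusters when $k=\Theta(r\log n)$. We get $O((\log n)^\delta)$ hops in that regime, but our route may use clusters far from the shortest path, so we do not obtain scattering partitions. Shortcut partitions give constant hop bounds for graphs excluding a fixed minor (Chang, Conroy, Le, Milenković, Solomon, and Than 2023).

**Techniques.** Exponential head starts and their memorylessness analysis come from Miller, Peng, and Xu (2013). Lemma 1 adapts Filtser's (2020) combination of truncated shifts with the local lemma. Keeping one connection per pair of nearby clusters is a standard idea in spanner constructions (see Baswana and Sen 2007). Theorem 2 combines the high-girth examples of Chang, Dani, and Hayes (2024) with a path-counting argument of Chen and Tan (2023) for Steiner point removal. The new ingredient is Lemma 2.

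## 6 Conclusions

We determined, up to lower-order factors, how evenly general graphs can be downsampled. Clusters of radius $\sigma r$ bring all pairs at distance $r$ within about $1+\sqrt{\log n/\sigma}$ hops, and the optimal distortion exponent is $1/3$.

The results are theoretical, and the constants grow quickly as $\delta$ decreases. We give no parallel or distributed implementation and no bound on the fraction of edges between clusters. Obtaining these, and removing the factor $(\log n)^\delta$, remain open.

---

# Supplementary Material

## A Deferred Proofs

We use two standard facts.

- **Lovász Local Lemma.** Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $q$ others. If $ep(q+1)\le1$, then with positive probability none occurs.
- **Chernoff bound.** If $X$ is a sum of independent indicators and $s\ge6\,\mathbb EX$, then $\Pr[X\ge s]\le2^{-s}$.

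### A.1 The basic expansion

*Proof of Lemma 1.* Give each source $p$ an independent exponential variable $E_p$ of mean $1$, and put
$$f_p(x)=1+d_F(p,x)-\lambda\min(E_p,3g).$$
If $\min_pf_p(x)\le L$, assign $x$ to the minimizer, breaking ties by a fixed order. If $x$ is assigned to $p$, then so is every node on a shortest $p$–$x$ path, by the triangle inequality. Let $\Phi$ consist of shortest-path trees of the resulting cells. Since $3g\lambda=L/K$, (E1) holds.

Call a source *near* a segment $Q$ if it is within distance $2L$ of $Q$. At most $e^g$ sources are near $Q$. No other source can receive a node of $Q$, so the near sources determine the assignment on $Q$. Put $w=16g$, and call $Q$ *bad* if it meets more than $w$ trees.

With probability at least $1-e^{-2g}$, no near source has $E_p>3g$. Fix an end $x$ of $Q$, and give each near source the score $E_p-d_F(p,x)/\lambda$. When no near variable is truncated, every source that receives a node of $Q$ has score within $2$ of the highest.

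Suppose there are more than $w$ near sources. Condition on the $(w+1)$-th highest score $\tau$ and on which $w$ sources lie above it. By memorylessness, each of these independently exceeds $\tau+2$ with probability at least $e^{-2}$. Hence more than $w$ scores lie within $2$ of the highest with probability at most $(1-e^{-2})^w\le e^{-2g}$.

So $Q$ is bad with probability at most $2e^{-2g}$. Every segment sharing a near source with $Q$, including $Q$, meets the ball of radius $5L$ around $x$. There are at most $e^g$ such segments, and $2e^{1-g}\le1$. By the local lemma, some outcome has no bad segment.

To verify (E2), follow $Q$. On entering a tree, move inside it to the last node of $Q$ in that tree. This uses at most $w$ tree paths of at most $4L$ edges, at most $2w$ connecting edges, and at most $w+1$ subpaths of $Q$ outside $\Phi$. Take these subpaths as the remainders. The other conditions follow from $\lambda\le L/2$ and (E1). ∎

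### A.2 Steps and calls

In Sections A.2–A.4 we assume the hypotheses of Lemma 2. Put
$$\kappa=2(\rho+9D+13),\qquad \rho'=2\kappa4^D,\qquad c_1=\kappa4^D+7 .$$
Take $c\ge2c_1$ sufficiently large in terms of $D$, and then $n_0$ sufficiently large. In particular $K\ge40$, $\ell\ge L/2$, $\ell^+\ge(1+1/K)L$ and $\lambda\le\lambda'$, and every link has at most $3L$ nodes.

A step *touches* a free path if it claims one of its nodes.

**Claim 1.** *A step with active set $S$ claims every free node with $d(S,x)\le\ell$. Each node claimed for $A$ is joined to a gate of $A$ by a path of at most $\ell^+$ newly claimed nodes. If no step has failed, then $Z$ avoids all pending segments, and a pending segment whose nodes all satisfy $d(S,x)\le\ell$ is removed without remainders.*

*Proof.* The claim is clear after a failure, so suppose there is none. Passing from $x\in Z$ to its parent lowers $d(S,\cdot)$ by one and $d^*$ by at most one. So the parent lies in $Z$, and line 3 is well defined.

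If a pending segment has a node with $d(S,\cdot)\le\ell$, line 2 gives $d^*(y)\le d(S,y)+\lambda$ for all its nodes $y$. Hence $Z$ avoids all pending segments. It also avoids $P_t$, where $d^*=1$.

Let $x\notin Z$ have $d(S,x)\le\ell$. Every $y$ on a shortest path from $P_t$ to $x$ satisfies
$$d^*(y)-d(S,y)\le d^*(x)-d(S,x)\le\lambda .$$
This path therefore avoids $Z$, and $x$ has height at most $\ell+\lambda=L$ in the instance of line 4. Now apply (E1) and (E2). ∎

Claim 1 has the following consequences for a node $x$, as long as it stays free.

- **(F1)** In one step, $d(A,x)$ drops by at most $\ell^+$ if $A$ is active. It does not drop otherwise.
- **(F2)** If the active set is contained in $S$, then $d(S,x)$ does not increase. If the active set equals $S$, then $d(S,x)$ drops by at least $\ell$.
- **(F3)** The call $\mathrm{Grow}(i,S)$ lowers $d(S,x)$ by at least $K^i\ell$.

For (F2), take a path realizing $d(S,x)$. If it is touched, the node after its last claimed node is a gate of a source in $S$. For (F3), the last $K$ children of a call receive its whole set. So all of $S$ is active in at least $K^i$ steps of the call, including its last step. Note also that the sets given to successive children only grow.

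**Claim 2.** *For each node $x$, at most $(\kappa+1)^D$ steps $t$ start with $x$ free and $d(S_t,x)\le\kappa\ell$.*

*Proof.* In any call, consider the first child containing such a step. By (F2), when this child ends, $x$ is either claimed or within $\kappa\ell$ of the child's set. By (F3), $\kappa$ further children suffice to claim $x$. So at most $\kappa+1$ children contain such steps, and the claim follows by induction on the level. ∎

The *rank* of a step is the largest $i$ for which it is the last step of a level-$i$ call. Only the final step $T$ has rank $D$. A path is *born at $t$* if, just after step $t$, all its nodes are free and satisfy $d(S_t,\cdot)\le\ell$.

**Claim 3.** *A path born at $t\ne T$ is touched later. If $t'$ is the first step touching it, then either $\operatorname{rank}(t')<\operatorname{rank}(t)$, or all its nodes satisfy $d(S_{t'},\cdot)\le\ell$ at the start of $t'$.*

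*Proof.* Let $i=\operatorname{rank}(t)<D$. The level-$i$ call ending at $t$ has a next sibling $\mathrm{Grow}(i,S)$ with $S\supseteq S_t$. By (F2), the free nodes of the path keep $d(S,\cdot)\le\ell$ throughout this sibling. Its last step has active set $S$, and all its other steps have rank less than $i$. ∎

### A.3 Few trees meet

Put $R_i=\kappa(4K)^i\ell$. The call $\mathrm{Grow}(i,S)$ is *light* if, at its start, each free node $x$ has at most $e^{\mu_i}$ sources $A\in S$ with $d(A,x)\le R_i$.

**Claim 4.** *If $\mathrm{Grow}(D,P)$ is light, then with probability at least $1/2$ all calls are light.*

*Proof.* The recursion tree has a fixed shape, with at most $(2\log n)^{D+1}$ calls. Draw a head start in advance for every source and every call of positive level.

Fix a call $\mathrm{Grow}(i,S)$ with $i\ge1$, and condition on all head starts outside its subtree. This determines $S$ and the state at its start. Suppose the call is light. Fix a free node $x$ and a child index $j$. We show that $x$ violates lightness of child $j$ with probability at most $n^{-3}$. A union bound then finishes the proof.

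Write $d_0$ for distances at the start of the call. The call has at most $(2K)^i$ steps, and $R_{i-1}+(2K)^i\ell^+\le R_i$. By (F1), only sources with $d_0(A,x)\le R_i$ matter. All sums over $A$ below range over these at most $e^{\mu_i}$ sources. Put
$$\Lambda=K^{i-1}\ell,\qquad m_A=\lceil d_0(A,x)/\Lambda\rceil .$$

*A large head start causes $x$ to be claimed.* Let $C_A$ be the event $\xi_A\ge j+m_A$. On this event, $A$ belongs to the $m_A$ children just before child $j$. By (F2) and (F3), $x$ is then claimed, not necessarily by $A$, before child $j$ starts.

The events $C_A$ are independent. If $\sum_A\Pr[C_A]\ge3\log n$, then $x$ is still free with probability at most $n^{-3}$, and we are done. So assume $\sum_A\Pr[C_A]<3\log n$.

*Coming near $x$ needs almost as large a head start.* Let $Y_A$ be the sum, over all proper descendant calls of level $l\ge1$, of $K^{l-i}$ times the head start of $A$ in that call.

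Suppose $A$ belongs to child $j$. Then it belonged to $\xi_A-j$ earlier children. A source in a call of positive level belongs to $K+\xi$ of its children, where $\xi$ is its head start there. By induction on the level, $A$ was therefore active in at most $(\xi_A-j+Y_A)K^{i-1}$ steps of the earlier children.

If also $d(A,x)\le R_{i-1}$ at the start of child $j$, then (F1) gives
$$d_0(A,x)\le\kappa4^{i-1}\Lambda+(1+3/K)(\xi_A-j+Y_A)\Lambda .$$
Since $\xi_A-j\le2K$, this implies the event
$$N_A:\qquad \xi_A\ge j+m_A-c_1-2Y_A .$$
The event $N_A$ involves only head starts of $A$, so these events are independent.

*Comparing the two events.* Put $\pi_A=\min(1,e^{-\theta_i(j+m_A)})$. As $\xi_A$ and $Y_A$ are independent,
$$\Pr[N_A]\le e^{c_1\theta_i}\;\mathbb E\big[e^{2\theta_iY_A}\big]\;\pi_A .$$
For $1\le l<i$ we have $\theta_l=\theta_i(c/J)^{i-l}\ge4\theta_iK^{l-i}$ and $\theta_l\ge g/(3c)$. A level-$l$ head start $\xi$ thus contributes to the expectation a factor of at most
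$$\mathbb E\big[e^{\theta_l\xi/2}\big]\le1+\sum_{s\ge1}e^{-\theta_ls/2}\le1+2e^{-g/(6c)} .$$
There are at most $(2\log n)^{D+1}$ factors, and $g\ge(\log\log n)^2$. Their product is at most $2$ for large $n$.

If $j+m_A\le J$, then $\pi_A=\Pr[C_A]$. Otherwise $\pi_A\le e^{-\mu_i}$. Hence $\sum_A\pi_A\le1+3\log n$. Also $c_1\theta_i=c_1\mu_{i-1}/c\le\mu_{i-1}/2$. Since $\mu_{i-1}\ge g/3$, for large $n$ we obtain
$$\sum_A\Pr[N_A]\le2e^{\mu_{i-1}/2}(1+3\log n)\le e^{\mu_{i-1}}/6 .$$
By the Chernoff bound, more than $e^{\mu_{i-1}}$ of the events $N_A$ occur with probability at most $2^{-e^{\mu_{i-1}}}\le n^{-3}$. ∎

### A.4 Amplification

*Proof of Lemma 2.* Suppose every ball of radius $\rho'L'$ in $F$ contains at most $e^{g'}$ sources. Since $R_D\le\rho'L'$ and $\mu_D=g'$, the call $\mathrm{Grow}(D,P)$ is light. By Claim 4, fix an outcome in which all calls are light. Let $\Phi'$ be the final forest.

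*Life of a link.* Consider a link created at step $t$, and follow it as long as no step fails. Its first and last $\ell$ nodes satisfy $d(S_t,\cdot)\le\ell$. At most $6\ell/K+\lambda'\le7L/K$ *middle* nodes remain.

By Claim 1, segments with no middle node disappear in step $t$. There are at most $7L/(K\lambda)+2\le9L/(K\lambda)$ other segments. Any of these that is not touched is born at $t$, because its nodes are within $7L/K\le\ell$ of a claimed node of the link. By (E2), every remainder is born at the step that produces it.

By Claims 1 and 3, a segment born at some step can produce remainders only at a step of smaller rank. So a chain of successive remainders has length at most $D+1$. Each segment of a link thus has at most $(D+2)b^{D+1}$ descendants, counting itself.

*No step fails.* Suppose no step before $t$ failed, and let $x$ be a node of $F_t-Z$. Each gate in $P_t$ is within distance $L$ of the segment that selected it. It suffices to show that at most $e^g$ pending segments come within distance $(\rho+1)L$ of $x$ in $F_t$.

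Such a segment descends, through at most $D+1$ replacements, from a link created between some $A$ and $B$ at a step $t'\le t$. Each replacement moves by at most $9L$, and the free graph only shrinks. So at the start of step $t'$,
$$d(A,x),\ d(B,x)\le\big(\rho+1+9(D+1)+3\big)L\le\kappa\ell=R_0 .$$
Claim 2 leaves at most $(\kappa+1)^D$ choices for $t'$. Lightness at level $0$ leaves at most $e^{2g/3}$ choices for the pair $A,B$. A link has at most $4L/\lambda$ segments. For large $n$, the total is at most
$$(\kappa+1)^D\,e^{2g/3}\cdot\frac{4L}\lambda\,(D+2)\,b^{D+1}\le e^g .$$

*Cost of a link.* By Claim 3, a segment still pending at the end was born at $T$. A segment born earlier produces no remainder at $T$, which has the largest rank. So only links created at $T$ leave pending segments, and each leaves at most $9bL/(K\lambda)$.

Substitute the walks given by (E2) into one another. A cheapest walk needs each jump at most once, and $\Phi_t\subseteq\Phi'$. So the ends of any link are joined, with jumps across its finally pending segments, at cost at most
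$$a_{\rm link}=\frac{4L}{\lambda}\big(1+(D+2)\,b^{D+1}a\big).$$

*Property (E1).* By (F2) and (F3), every node of height at most $L'=(K-1)K^{D-1}\ell$ is claimed before the last child of the top call starts. In particular, it is claimed before step $T$. The number of nodes on a path to a root is at most
$$(J+K)^D\ell^+=L'\,\frac{(1+J/K)^D(1+3/K)}{1-1/K}\le L'e^{2DJ/K}\le(1+\gamma')L'\le2L' .$$

*Property (E2).* Let $Q$ be any path with at most $\lambda'$ edges that meets $\Phi'$, and let $t$ be the first step touching it. Let $x$ and $y$ be the first and last nodes of $Q$ claimed in that step, and let $A$ and $B$ own them.

If $A=B$, join $x$ to $y$ inside their tree. Otherwise, Claim 1 shows that a free path with at most $2\ell^++\lambda'$ nodes joined a gate of $A$ to a gate of $B$ at the start of step $t$. So a link between $A$ and $B$ was created in that step. Each of its ends is adjacent to the corresponding tree or is its root. Join $x$ to $y$ through the tree of $A$, the link, and the tree of $B$.

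In both cases the cost is at most $4+8L'/k+a_{\rm link}$, including the edges of $Q$ just before $x$ and just after $y$.

The part of $Q$ before $x$ and the part after $y$ are born at $t$, if nonempty, since $\lambda'\le\ell$. If $t=T$, declare them remainders. Otherwise treat each recursively in the same way. By Claims 1 and 3, such a part is either claimed entirely when first touched, or first touched at a step of smaller rank. The recursion therefore has at most $D+2$ levels and involves fewer than $2^{D+2}$ paths.

Also declare the finally pending segments of the links used to be remainders. The total cost is at most $2^{D+2}(4+8L'/k+a_{\rm link})\le a'$. The number of remainders is at most $2^{D+2}(1+9bL/(K\lambda))\le b'$.

Every remainder has at most $\lambda'$ edges and is born at $T$. By then all sources are claimed, so every gate is adjacent to $\Phi'$. The nodes of a remainder are thus within $\ell\le L'/2$ of $\Phi'$. Going along $Q$, through a tree, along a link, and through at most one replacement shows that they are within
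$$\lambda'+4L'+1+3L+9L\le9L'$$
of every node of $Q$.

Finally, if all nodes of $Q$ have height at most $L'$, they are all claimed before step $T$. Then no link created at $T$ is used, and there are no remainders.

Since $Q$ was arbitrary, the new tuple is strongly feasible. ∎

### A.5 Upper bounds

*Proof of Theorem 1.* Fix an integer $M\ge\max(20,5/\delta)$. Implicit constants may depend on $M$. We may assume $n$ is large, since bounded $n$ is absorbed in $c_\delta$. Put
$$h=\max\big(1,\sqrt{r\log n/k}\,\big)\le\sqrt{\log n},\qquad g_0=\lceil(\log\log n)^2\rceil,$$
$$K_2=\lceil(\log n)^{1/M^2}\rceil,\qquad J_1=\lceil h^{1/M}\rceil K_2,\qquad K_1=4MJ_1K_2 .$$
Then $K_1=O(h^{1/M}K_2^2)$, so
$$K_1=O\big((\log n)^{1/M}\big),\qquad K_1^{M+1}=O\big(h(\log n)^{3/M}\big). \tag{2}$$

Let $m=(K_1-1)K_1^{M-1}(3g_0K_1-1)$. If $r\le m$, singleton clusters satisfy the theorem by (2). So assume $r>m$, and put $\lambda_0=\lceil rK_2/m\rceil$.

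*The base.* Lemma 1 with $g_0,K_1,\lambda_0$ gives a feasible tuple with $L_0=3g_0K_1\lambda_0$, $a_0=O(g_0(1+L_0/k))$ and $b_0=O(g_0)$.

*First amplification.* Apply Lemma 2 with $(D,J,K)=(M,J_1,K_1)$. Its hypotheses hold for large $n$, since $L_0/\lambda_0=3g_0K_1$. The new tuple has
$$L_1=m\lambda_0\in[rK_2,\,2rK_2],\qquad \lambda_1=3g_0\lambda_0,\qquad \gamma_1=1/K_2,\qquad g_1\ge hg_0,\qquad b_1=O(g_0^2).$$
Since $L_0\le L_1\le2kK_2$, it has $a_1\le K_1K_2\,g_0^{O(1)}$. The ratio $L_1/\lambda_1=\Theta(K_1^{M+1})$ lies between $K_2$ and $\log n$.

*Second amplification.* Let $D_2$ be the least integer with $K_2^{D_2}\ge K_2\log n/h$. Then $1\le D_2\le M^2+1$, so the constants of Lemma 2 remain bounded in terms of $M$. Also $K_2^{D_2}\le K_2^2\log n/h$.

Apply Lemma 2 with $(D,J,K)=(D_2,\lfloor K_2/(4D_2)\rfloor,K_2)$. We obtain a strongly feasible tuple with $\lambda_2\ge r$ and $g_2=\Omega(hK_2^{D_2})$. For large $n$ this gives $g_2\ge\log n$. Moreover,
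$$\frac{L_2}k\le K_2^{D_2}\cdot\frac{2rK_2}k\le2K_2^3\,\frac{r\log n}{hk}\le2K_2^3h .$$
By (2),
$$a_2=O\big(K_2^3h+K_1^{M+1}\cdot K_1K_2\,g_0^{O(1)}\big)=O\big(h(\log n)^{5/M}\big).$$

*The reduction.* Take $F=G$ and $P=V$, which is allowed because $e^{g_2}\ge n$. As segments, take one shortest path for each pair at distance at most $r$. All nodes have height $1$. So the expansion is a spanning forest, and each such pair is joined by a walk of cost at most $a_2$ without jumps.

Cut the forest edge above every node whose depth is a positive multiple of $k+1$. The pieces form a $k$-reduction, with their top nodes as centroids.

A walk of cost at most $a_2$ has at most $a_2$ non-forest edges. Its other parts can be taken to be at most $a_2+1$ tree paths, with at most $a_2k$ edges in total. A tree path with $s$ edges contains at most $s/k+2$ cut edges. Hence $d_H(u,v)\le4a_2+2=O(h(\log n)^\delta)$. ∎

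*Proof of Corollary 1.* Apply Theorem 1 with $r=\lceil R\rceil$ and $k=r\lceil\log^{1/3}n\rceil$. Each cluster induces a subgraph of diameter at most $2k=O(R\log^{1/3}n)$. By (1),
$$1+d_G/R=O(\log^{1/3}n)\,(1+d_H).$$
Splitting a shortest path into $\lceil d_G/r\rceil\le1+d_G/R$ pieces of length at most $r$ gives
$$1+d_H=O\big((\log n)^{1/3+\delta}\big)(1+d_G/R).\qquad∎$$

*Proof of Corollary 2.* Put $k'=\lfloor\varepsilon k\rfloor$. If $k'=0$, start from singleton clusters, which satisfy the distance bound because $k<1/\varepsilon$. Otherwise start from Theorem 1 with both parameters equal to $k'\ge\varepsilon k/2$. Splitting shortest paths again gives the distance bound.

Each cluster has diameter at most $2k'\le k$, so it contains at most one node of $S$. If it contains one, assign the cluster to that node. Otherwise assign it to a node of $S$ within distance $k$ of its centroid, which exists by maximality. Merge the clusters assigned to the same node. Every node is then within $k+k'$ of its new centroid, and merging does not increase $d_H$. ∎

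### A.6 Lower bound

*Proof of Theorem 2.* For some $0<c_0\le1$, there are arbitrarily large cubic graphs with girth greater than $c_0\log n$ (Erdős and Sachs 1963). Take one, and put $s=2\lceil\log_2(5\log^2n)\rceil$. Let $h\ge0$ be the largest integer with
$$6\sigma(s+1)h^2\le c_0\log n .$$
Then $h+1=\Omega\big(\sqrt{\log n/(\sigma\log\log n)}\big)$, so it suffices to find a pair with $d_H\ge h$. This is trivial if $h=0$. Otherwise put $r=h(s+1)$ and $k=\sigma r$. The girth exceeds $6hk$, and $r\le k\le\log n$.

Fix a weak $k$-reduction. For each cluster $C$, the shortest paths from its centroid to its nodes form a tree $T_C$ of depth at most $k$, with at most $2k|C|$ nodes. Call a path with $s$ edges *covered* if it lies in some $T_C$.

From one of its ends, a path with $s$ edges in $T_C$ moves towards the root for at least $s/2$ steps. Each later step has at most two choices. So there are at most $2kn2^{s/2}$ covered paths. The graph has $3n2^{s-2}$ paths with $s$ edges, so the covered fraction is at most $3k2^{-s/2}$.

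In a uniformly random directed path with $r$ edges, the $s$-edge subpath at each position is uniformly distributed. Since $3kr2^{-s/2}<1$, some path $Q$ with $r$ edges has no covered subpath. Let $u$ and $v$ be its ends.

Suppose $d_H(u,v)\le h-1$. Then $u$ and $v$ are joined by a walk made of at most $h$ paths in trees $T_C$ and at most $h-1$ other edges. This walk and $Q$ together have at most $h(2k+1)+r\le4hk$ edges, which is less than the girth. Their union is therefore a tree, and the walk contains every edge of $Q$.

Each of the at most $h$ tree paths shares with $Q$ at most one subpath, which has at most $s-1$ edges. Hence $r\le h(s-1)+h-1<r$, a contradiction. ∎
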